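# The Limiting Rate–Error Tradeoff of Full-Model Semantic Transfer for Regular Continuous Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative compression code transfers to a semantic task if its reconstruction has nearly the same block joint law with an unobserved semantic sequence as the source has. We determine the optimal limiting error for regular continuous tasks. In these tasks the source alphabet is compact, and the semantic variable depends on the source through a $k$-dimensional feature with a smooth density. Its likelihood is smooth, bounded above and below, identifiable, and nondegenerate. Suppose that the compression rate is $\frac k4\log n+L$, the common-randomness rate is $R_c<\infty$, and distortion $D>0$ is met with probability tending to one. The least limiting total variation error is then exactly
$$2\Phi\big(\tfrac12\,\kappa\,\mathsf N\,\Lambda(D,R_c)\,e^{-2L/k}\big)-1 .$$
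Here $\Phi$ is the standard normal distribution function, $\mathsf N$ is the entropy power of the feature, and $\Lambda$ is a single-letter rate–distortion–perception quantity. The constant $\kappa$ is both an infimum over jump diffusions and a supremum over proper scoring rules. The error can vanish if and only if the rate exceeds $\frac k4\log n$ by a diverging amount. In that case, one code sequence transfers all tasks on the feature with smooth likelihoods bounded above and below. We also solve the scalar jointly Gaussian case in closed form.

## I. Introduction

A rate–distortion–perception (RDP) code produces a reconstruction that is close to the source and is distributed like it [2]–[4]. Jeon, Hwang, and Lim [1] asked whether such a code can be reused for conditional generation. In their Full-Model Transfer, a semantic sequence is turned into a source sample and passed through the unchanged code:
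$$S^n\longrightarrow X^n\longrightarrow M\longrightarrow\tilde X^n .$$
Transfer succeeds if $(S^n,\tilde X^n)$ is close to $(S^n,X^n)$ in total variation.

For finite alphabets, [1] gives a sufficient condition and a necessary condition. It closes with two questions: how to design a system jointly for compression and for anticipated tasks, and what rates are needed when some semantic mismatch is allowed. We address both for Full-Model Transfer of regular continuous tasks, with mismatch measured in block total variation.

Since the encoder never sees $S^n$, this is a problem of blind compression. For finite alphabets and no distortion constraint, the least rate is the entropy of the minimal sufficient statistic [5]. Anshu, Leung, and Touchette [6] asked for the tradeoff between rate and error. Kuroiwa [7] proved a strong converse in finite dimension, so the limiting error there jumps from one to zero at that entropy. The finite-alphabet region with common randomness is a case of remote channel synthesis [8].

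These results do not apply when the posterior of the label varies continuously with the source, even if the label is a single bit. A heuristic suggests the scale in that case. Noise of variance $t$ changes a smooth joint law by order $t$, and $n$ samples detect the change when $t\approx n^{-1/2}$. Describing $k$ coordinates at this noise level costs about $\frac k4\log n$ per sample. Similar balances underlie upper bounds on Le Cam deficiency obtained by grouping and interpolation [9], [10]. In contrast with approximate sufficiency for one shared parameter [11], every sample here has its own hidden variable.

The heuristic does not identify the best code. A code can shape its noise, make rare large changes that cancel the effect of the noise, and adapt both to the whole block. We find the optimum over all such strategies.

**Contributions.**

1. *Exact tradeoff.* For regular tasks, we determine the least limiting error as a function of compression rate, common-randomness rate, and distortion (Theorem 2). The converse covers arbitrary stochastic block codes.

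2. *Diffusions and scoring rules.* For the same tasks, the best jump diffusion and the most sensitive proper scoring rule give the same constant (Theorem 1). This identity makes the two coding bounds meet.

3. *Design before the task is known.* Given the feature, one code sequence transfers all smooth tasks on it. It does so under the rate condition that is already necessary for any one regular task (Theorem 3).

4. *Gaussian specialization.* We obtain the tradeoff in closed form for the scalar Gaussian task of [1]. In the limit, the marginal-preserving Gaussian factorization is within $0.043$ bit per sample of optimal (Proposition 1).

The coding arguments use soft covering [12], [13], change of measure [14], and the determinant bound of high-resolution source coding [15]. The duality follows the idea behind Le Cam's randomization criterion [9]. The new work is to reduce arbitrary block codes to a single scoring test, and to show that smooth tests are sharp although the extremal test is obtained only in $L^2$.

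*Notation:* Logarithms are natural, and alphabets are standard Borel. We write $\mathsf D$ for relative entropy, $h$ for differential entropy, and $\imath$ for information density. Total variation is $\|P-Q\|_{\mathsf{TV}}=\sup_A|P(A)-Q(A)|$. Smooth means $C^\infty$, and $c,C$ are positive constants that may change between lines.

Section II describes the codes, and Section III states the problem. Section IV presents the results, Section V gives examples, and Section VI discusses scope. The main proofs are in the appendices.

## II. Pretrained System and Transfer Task

### A. RDP Codes

Let $(S_i,X_i)$ be i.i.d. with law $q$ and source marginal $q_0$. An $(n,R,R_c)$ code consists of

- a seed $K$, uniform on $\lfloor e^{nR_c}\rfloor$ values and independent of $(S^n,X^n)$,
- a stochastic encoder mapping $(X^n,K)$ to a message $M$ with at most $e^{nR}$ values, and
- a stochastic decoder mapping $(M,K)$ to $\tilde X^n\in\mathcal X^n$.

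A code sequence *meets distortion $D$* if
$$\mathsf P\Big[\frac1n\sum_{i=1}^n d(X_i,\tilde X_i)>D\Big]\to0. \tag{1}$$
It has *strong perception* if $\|P_{\tilde X^n}-q_0^n\|_{\mathsf{TV}}\to0$. The rate $R=R_n$ may grow with $n$.

### B. Synthesis With a Varying Factorization

We need the likelihood-encoder construction of [12], [8] for single-letter laws that depend on $n$.

**Lemma 1 (Synthesis).** *For each $n$, let $S-X-V-\tilde X$ have $(S,X)\sim q$, and let $B$ be a function of $(S,X,\tilde X)$. Suppose that $n$ independent copies satisfy (1). Suppose also that, for some $\eta>0$ and with probability tending to one,*
$$\frac1n\sum_i\imath(X_i;V_i)\le R_n-\eta,\qquad \frac1n\sum_i\imath(B_i;V_i)\le R_n+R_c-\eta .$$
*Then there are $(n,R_n,R_c)$ codes meeting distortion $D$ under which $B^n$ is within $o(1)$ of its product law in total variation.*

*Proof.* Draw $N$ independent codewords from the law of $V^n$, and pass a uniformly chosen one through the channel to $B^n$. By soft covering [13, Lemma 2], [12, Sec. VII], the expected total variation from the product law is at most
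$$\mathsf P[\imath(B^n;V^n)>\tau]+\tfrac12\sqrt{e^\tau/N}\qquad\text{for every }\tau .$$

Use one codeword for each message–seed pair. In the ideal law, $(M,K)$ is uniform and $(S^n,X^n,\tilde X^n)$ is generated memorylessly from its codeword. Take the ideal conditional law of $M$ given $(X^n,K)$ as the encoder, and $P_{\tilde X|V}$ as the renderer.

Soft covering of $X^n$ for each seed shows that the actual and ideal laws differ by $o(1)$ on average over codebooks. Soft covering with the whole codebook handles $B^n$. The ideal excess-distortion probability, averaged over codebooks, equals its i.i.d. value. Some codebook therefore makes all three quantities small. ∎

If $A-B-V$ is a Markov chain given $U$ and $I(B;V|U)<\infty$, a change of measure gives
$$\mathsf E\exp\{\imath(A;V|U)-\imath(B;V|U)\}\le1. \tag{2}$$
Over $n$ independent copies, the average of the first density thus exceeds that of the second by $\eta$ with probability at most $e^{-n\eta}$. We say that the first is *dominated* by the second.

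## III. Problem Statement

### A. Regular Tasks

Let $\mathcal X$ be a compact metric space, and let $d\ge0$ be continuous with $d(x,x)=0$. A *feature* is a continuous statistic $\Theta=\vartheta(X)\in\mathbb R^k$, $k\ge1$, with the following properties.

**(A1)** $\Theta$ has a bounded density $p$ that is smooth and positive on a bounded open set $\Omega$ and zero elsewhere. There is a smooth $w\ge0$ on $\mathbb R^k$ with $\{w>0\}=\Omega$ such that $\mathsf E|\log w(\Theta)|<\infty$ and $w^m\nabla^m\log p$ is bounded on $\Omega$ for $m=1,2,3$.

**(A2)** $\vartheta(\mathcal X)=\bar\Omega$, and the conditional law $\pi_\theta$ of $X$ given $\Theta=\theta$ has a weakly continuous version on $\bar\Omega$.

Every smooth compactly supported density satisfies (A1) with $w=p$. So does every density that is smooth and positive on $[0,1]^k$, with $w=\prod_l\exp\{-(\theta_l(1-\theta_l))^{-1/2}\}$. By continuity, each $\pi_\theta$ is concentrated on $\vartheta^{-1}(\theta)$.

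Let $\nu$ be the law of $S$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $\|\cdot\|_q$ for the norm of $L^2(q)$.

**Definition 1 (Smooth and Regular Tasks).** A task on the feature $\Theta$ is *smooth* if $S-\Theta-X$ and $q(ds|\theta)=f_\theta(s)\nu(ds)$, where, for $\theta$ in an open set $O\supset\bar\Omega$:

- $f_\theta$ is a probability density with $f_\theta\ge c$;
- $f_\theta(s)$ is smooth in $\theta$, and it and each of its derivatives are bounded uniformly in $(s,\theta)$.

The task is *regular* if, in addition, $\theta\mapsto f_\theta$ is injective on $\bar\Omega$ with nonsingular Fisher information there.

For example, let $X$ have a smooth positive density on a closed cube, and let $\Theta$ consist of $k$ of its coordinates. A finite softmax label $q(s|\theta)\propto e^{\beta_s\cdot\theta}$ is regular if the $\beta_s$ affinely span $\mathbb R^k$.

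### B. Full-Model Transfer Error

The transfer error of a code is
$$\epsilon_n:=\|P_{S^n\tilde X^n}-q^n\|_{\mathsf{TV}} .$$

**Definition 2 (Optimal Limiting Error).** $\epsilon^*(L,R_c,D)$ is the infimum of $\limsup_n\epsilon_n$ over sequences of $(n,\frac k4\log n+L,R_c)$ codes meeting distortion $D$.

The criterion of [1] is $\epsilon_n\to0$. The perception error never exceeds $\epsilon_n$, and Definition 2 does not separately require it to vanish. The code may be designed for $q$, and its factorization may vary with $n$.

## IV. Main Results

For a field $A$ of positive definite $k\times k$ matrices, define its geometric mean $\mathsf G(A)$. Define also the entropy power $\mathsf N$ of the feature:
$$\mathsf G(A):=\exp\Big\{\frac1k\mathsf E\log\det A(\Theta)\Big\},\qquad \mathsf N:=\frac{e^{2h(\Theta)/k}}{2\pi e}.$$

### A. The Sensitivity of a Task

A *generator* is a pair $(a,j)$. The diffusion matrix has the form $a=w^2\tilde a$, with $\tilde a$ smooth and positive definite on $\mathbb R^k$. The bounded measurable function $j\ge0$ specifies jumps from $\theta$ at rate $j(\theta,\xi)p(\xi)d\xi$. A generator changes the joint density $g(s,\xi)=p(\xi)f_\xi(s)$ at the relative rate
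$$v_{a,j}(s,\xi):=\frac{\sum_{l,m}\partial_l\partial_m(a_{lm}g)}{2g}(s,\xi)+\int\Big[j(\theta,\xi)\frac{f_\theta(s)}{f_\xi(s)}-j(\xi,\theta)\Big]p(\theta)\,d\theta. \tag{3}$$
This function is bounded, by (A1). Put
$$\kappa^+:=\inf_{(a,j)}\frac{\|v_{a,j}\|_q}{\mathsf G(a)} .$$

A *score* is a smooth map $\theta\mapsto\psi_\theta\in L^2(\nu)$ on a neighborhood of $\bar\Omega$ whose regret satisfies, for some $c>0$,
$$\Delta_\psi(\theta,\xi):=\langle f_\theta,\psi_\theta-\psi_\xi\rangle\ge c|\theta-\xi|^2,\qquad\theta,\xi\in\bar\Omega. \tag{4}$$
It is thus a strictly proper scoring rule [16]. Put $H_\psi(\xi):=\nabla_\theta^2\Delta_\psi(\theta,\xi)|_{\theta=\xi}$ and
$$\kappa^-:=\sup_\psi\frac{k\,\mathsf G(H_\psi)}{2\sqrt{\operatorname{Var}\psi_\Theta(S)}} .$$
Every regular task admits the Brier score $\psi^0_\theta=f_\theta-\frac12\|f_\theta\|^2$, whose regret is $\frac12\|f_\theta-f_\xi\|^2$.

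**Theorem 1 (Duality of Diffusions and Scoring Rules).** *For every regular task,*
$$0<\kappa^-=\kappa^+<\infty .$$

The proof is in Appendix B. We denote the common value by $\kappa$. Any generator bounds it from above, and any score bounds it from below. For instance, $\psi=\log f$ gives $\kappa\ge\frac k2\mathsf G(\mathcal I)/\sqrt{\operatorname{Var}\imath(S;X)}$, where $\mathcal I$ is the Fisher information matrix.

### B. The Exact Tradeoff

The distortion constraint concerns the part of the source that the feature leaves unresolved. A *conditional factorization* is a law of $(X,W,Y)$ such that
$$X\sim q_0,\qquad Y\sim q_0,\qquad\vartheta(Y)=\vartheta(X)=\Theta,\qquad X-(\Theta,W)-Y .$$
Such laws also describe RDP coding with side information [17]. Define
$$\Lambda(D,R_c):=\inf_{\mathsf Ed(X,Y)\le D}\Big\{e^{\frac2kI(X;W|\Theta)}+e^{\frac2k(I(Y;W|\Theta)-R_c)}\Big\}. \tag{5}$$
This is finite for $D>0$: let $W$ be the cell of $X$ in a fine finite partition, and let $Y$ be a conditionally independent copy of $X$. Time sharing shows that $\Lambda$ is convex in $D$, hence continuous for $D>0$.

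**Theorem 2 (Limiting Rate–Error Tradeoff).** *For every regular task, $L\in\mathbb R$, $0\le R_c<\infty$, and $D>0$,*
$$\epsilon^*(L,R_c,D)=2\Phi\Big(\frac12\,\kappa\,\mathsf N\,\Lambda(D,R_c)\,e^{-2L/k}\Big)-1. \tag{6}$$
*The lower bound holds along every subsequence of blocklengths. With $\Lambda$ replaced by $1$, it holds for seeds of any size and without a distortion constraint.*

Appendix A proves the upper bound with $\kappa^+$ and the lower bound with $\kappa^-$. Theorem 1 then gives (6).

Inverting (6), the rate threshold for a limiting error $\epsilon\in(0,1)$ is
$$\frac k4\log n+\frac k2\log(\kappa\mathsf N)+\frac k2\log\Lambda(D,R_c)-\frac k2\log\Big(2\Phi^{-1}\Big(\frac{1+\epsilon}2\Big)\Big).$$
The task, the compression objective, and the allowed mismatch thus contribute separate terms. When $X=\Theta$, we have $\Lambda=1+e^{-2R_c/k}$. Increasing $R_c$ from zero then saves an amount that tends to half a bit per sample for each feature dimension.

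### C. Transfer Without Knowledge of the Task

**Theorem 3 (A Common Code for All Smooth Tasks).** *Fix a feature satisfying (A1)–(A2) and $D>0$. Put $L_n=R_n-\frac k4\log n$.*

*(i) If $L_n\to\infty$, there is one sequence of $(n,R_n,0)$ codes that meets distortion $D$, has strong perception, and has $\epsilon_n\to0$ for every smooth task on the feature.*

*(ii) For a regular task and seeds of any size, $\epsilon_n\to0$ requires $L_n\to\infty$. If $L_n\to-\infty$, then $\epsilon_n\to1$.*

The proof is in Appendix C. In particular, every fixed-rate code sequence has error tending to one on every regular task.

## V. Examples and Gaussian Specialization

### A. Finite Labels

Let $S\in\{0,\dots,k\}$, and suppose that the posterior $\Theta=(q(s|X))_{s=1}^k$ is a feature. Assume that $\Omega$ is convex with closure inside the open simplex. By the Savage representation [16], the scores on $\bar\Omega$ are
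$$\psi_\theta(s)=\phi(\theta)+\nabla\phi(\theta)\cdot(e_s-\theta),\qquad\nabla^2\phi\succ0,$$
where $e_0=0$ and $e_1,\dots,e_k$ is the standard basis. Hence
$$\kappa=\frac k2\sup_\phi\frac{\exp\{\frac1k\mathsf E\log\det\nabla^2\phi(\Theta)\}}{\big(\operatorname{Var}\phi(\Theta)+\mathsf E[\nabla\phi^{\mathsf T}(\operatorname{diag}\Theta-\Theta\Theta^{\mathsf T})\nabla\phi]\big)^{1/2}} .$$

Take a binary label with $\Theta$ uniform on an interval of length $\ell<1$ centered at $\frac12$. The numerator is $e^{h(\phi'(\Theta))-h(\Theta)}\le(\mathsf E\phi'^2/\mathsf N)^{1/2}$. Equality is approached when $\phi'(\Theta)$ is a centered truncated Gaussian. Using $\frac{1-\ell^2}4\le\Theta(1-\Theta)\le\frac14$ and the Poincaré inequality $\operatorname{Var}\phi\le\frac{\ell^2}{\pi^2}\mathsf E\phi'^2$, we get
$$\frac{\ell}{\sqrt{2\pi e(1+4\ell^2/\pi^2)}}\le\kappa\mathsf N\le\frac{\ell}{\sqrt{2\pi e(1-\ell^2)}} .$$
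The Full Redesign benchmark of [1] needs at most one bit per sample for this task, since its encoder can send the label. The rate for Full-Model Transfer diverges.

### B. Scalar Gaussian Specialization

The Gaussian task falls outside Definition 1, but matching codes and scores can be written explicitly.

**Proposition 1 (Gaussian Tradeoff).** *Let $(S,X)$ be standard jointly Gaussian with correlation $0<|\rho|<1$, and let $d$ be squared error. For $L\in\mathbb R$, $0\le R_c<\infty$, and $D>0$,*
$$\epsilon^*(L,R_c,D)=2\Phi\left(\frac{|\rho|\,(1+e^{-2R_c})\,e^{-2L}}{2(1-\rho^2)\sqrt{4-2\rho^2}}\right)-1. \tag{7}$$
*Codes with strong perception, built from the Gaussian RDP factorization of [1], approach the same error when $L$ is increased by*
$$\frac14\log\frac{(1+\rho^2)(2-\rho^2)}2\le\frac14\log\frac98. \tag{8}$$

The proof is in Appendix D. The last quantity is less than $0.043$ bit.

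## VI. Concluding Remarks

For regular tasks, transfer changes from failure to success within a window of constant width around $\frac k4\log n$ per sample. Inside this window, a suitable additive scoring statistic forces the optimal error on every code. Codes with memoryless renderers approach that error.

The result is asymptotic, and we give no rate of convergence. Apart from the scalar Gaussian case, it excludes unbounded sources and likelihoods that approach zero. Distortion is constrained in probability, as in (1), rather than in expectation. If strong perception is imposed together with a positive semantic error, (6) remains a lower bound, but we have not determined the exact constant.

## Appendix A. Proof of the Rate–Error Bounds

### A. Achievability

Fix a generator $(a,j)$. Fix a conditional factorization with $\mathsf Ed<D$ and finite $r_1=I(X;W|\Theta)$ and $r_2=I(Y;W|\Theta)$. Let $Z_1,Z_2$ be independent bounded vectors with mean zero, identity covariance, and bounded density $\zeta$. For $\gamma_1,\gamma_2>0$, put
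$$t_i=\gamma_i/\sqrt n,\qquad t=t_1+t_2,\qquad\gamma=\gamma_1+\gamma_2 .$$

*Step 1: The factorization.* To *move* a point from $\theta$ to $\xi$ is to apply the kernel of an optimal Wasserstein coupling of $\pi_\theta$ and $\pi_\xi$. These couplings can be chosen measurably [18, Cor. 5.22]. By (A2), the mean displacement tends to zero uniformly as $|\theta-\xi|\to0$.

The latent variable $V=(U,W)$ is generated as follows.

1. Set $U=\Theta+\sqrt{t_1}\,a(\Theta)^{1/2}Z_1$.
2. Move $X$ from $\Theta$ to $U$, obtaining $X^\circ$.
3. Draw $W$ from $P_{W|X}(\cdot|X^\circ)$.

The renderer acts as follows.

1. Draw $Y^\circ$ from $P_{Y|\Theta,W}(\cdot|U,W)$.
2. Set $\Theta'=U+\sqrt{t_2}\,a(U)^{1/2}Z_2$, and move $Y^\circ$ from $U$ to $\Theta'$, obtaining $Y'$.
3. With probability $t\,j(\Theta',\xi)p(\xi)d\xi$, jump to $\xi$ and draw $\tilde X\sim\pi_\xi$. If there is no jump, set $\tilde X=Y'$.

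The field $a^{1/2}=w\tilde a^{1/2}$ is smooth and compactly supported. For large $n$ and fixed $Z_i$, each noise step is therefore a diffeomorphism of $\mathbb R^k$. It fixes the complement of $\Omega$, so it preserves $\Omega$.

Given $(S,\Theta,Z_1,Z_2)$, the triple $(X^\circ,W,Y^\circ)$ has the law of the conditional factorization at feature value $U$, and $Y'\sim\pi_{\Theta'}$. Consequently, with $\tilde\Theta=\vartheta(\tilde X)$, the law of $\tilde X$ given $(S,\tilde\Theta)$ is $\pi_{\tilde\Theta}$.

*Step 2: The output law.* Fix $Z_1,Z_2$ and put $\tau=\sqrt t$. The map from $\Theta$ to $\Theta'$ has the form $T_\tau(\theta)=\theta+w(\theta)b(\tau,\theta)$ with $b$ smooth. This holds because $w(\theta+w(\theta)z)$ is $w(\theta)$ times a smooth function of $(\theta,z)$. The map carries $g$ to
$$g_\tau(s,\xi)=\frac{g(s,\theta_\tau)}{\det\nabla T_\tau(\theta_\tau)},\qquad\theta_\tau=T_\tau^{-1}(\xi).$$

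By implicit differentiation and induction, every $\tau$-derivative of $\theta_\tau$ is $w(\theta_\tau)$ times a bounded function. By (A1), the first three $\tau$-derivatives of $\log g_\tau$ are then uniformly bounded. Thus $g_\tau/g$ has a second-order expansion in $\tau$ with a uniform remainder $O(\tau^3)$.

To identify the coefficients after averaging over $Z_1,Z_2$, note that for $\chi\in C_c^\infty(\Omega)$,
$$\mathsf E\chi(T_\tau(\theta))=\chi(\theta)+\tfrac{\tau^2}2\operatorname{tr}(a\nabla^2\chi)(\theta)+O(\tau^3).$$
Integration by parts shows that $(S,\Theta')$ has density $g(1+tv_{a,0}+O(t^{3/2}))$. In the same way, $(S,U)$ has density $g(1+O(t))$. Including the jumps,
$$\frac{dP_{S\tilde X}}{dq}=1+t\,v_{a,j}+O(t^{3/2})\quad\text{uniformly}. \tag{9}$$

This likelihood ratio has mean one under $q$. By the central limit theorem, the logarithm of its $n$-fold product converges under $q^n$ to a normal law with variance $\gamma^2\|v_{a,j}\|_q^2$ and mean minus half that variance. Total variation is the mean of the positive part of one minus the likelihood ratio, so
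$$\|P_{S\tilde X}^n-q^n\|_{\mathsf{TV}}\to2\Phi(\gamma\|v_{a,j}\|_q/2)-1. \tag{10}$$

The displacements and the jump probability vanish, and the law of $U$ tends to $p$ in total variation. Hence $\mathsf Ed(X,\tilde X)\to\mathsf Ed(X,Y)<D$, and independent copies satisfy (1).

*Step 3: The rates.* The chain rule and Step 1 give
$$\imath(X;V)=\imath(\Theta;U)+\imath(X;W|U),\qquad\imath(S,Y';V)=\imath(S,\Theta';U)+\imath(S,Y';W|U).$$
By (2), the two conditional terms are dominated by $\imath(X^\circ;W|U)$ and $\imath(Y^\circ;W|U)$. Also, $\imath(S,\tilde X;V)$ is dominated by $\imath(S,Y';V)$. Step 2 gives
$$\begin{aligned}
\imath(\Theta;U)&=-\tfrac k2\log t_1+\log\zeta(Z_1)-\tfrac12\log\det a(\Theta)-\log p(U)+O(t),\\
\imath(S,\Theta';U)&=-\tfrac k2\log t_2+\log\zeta(Z_2)-\tfrac12\log\det a(U)-\log p(\Theta')+O(\sqrt t).
\end{aligned}$$

Each explicit random term here, and each dominating conditional term, is a fixed integrable function. Its argument has density $1+O(t)$ relative to a fixed law. These terms are therefore uniformly integrable and obey the weak law of large numbers.

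Truncating and rescaling a Gaussian makes $h(Z_i)$ arbitrarily close to $\frac k2\log2\pi e$. Lemma 1, with $B=(S,\tilde X)$, therefore applies whenever
$$\frac k2\log\frac{\mathsf N}{\gamma_1\mathsf G(a)}+r_1<L,\qquad\frac k2\log\frac{\mathsf N}{\gamma_2\mathsf G(a)}+r_2<L+R_c .$$
So $\gamma$ may approach
$$\frac{\mathsf N}{\mathsf G(a)}\,e^{-2L/k}\big(e^{2r_1/k}+e^{2(r_2-R_c)/k}\big).$$
Insert this in (10) and optimize, using the continuity of $\Lambda$ in $D$. This proves the upper bound in (6) with $\kappa^+$. ∎

### B. Converse

Fix a score $\psi$, and subtract a constant so that $\mathsf E\psi_\Theta(S)=0$. Write $\sigma^2$, $\Delta$, and $H$ for its variance, regret, and Hessian. Put
$$b^*=\tfrac k2\,\mathsf G(H)\,\mathsf N\,\Lambda(D,R_c)\,e^{-2L/k}.$$

Consider any admissible codes, along any sequence of blocklengths. Write $\tilde\Theta_i=\vartheta(\tilde X_i)$ and
$$B_n=n^{-1/2}\sum_i\Delta(\Theta_i,\tilde\Theta_i).$$
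By the Hahn decomposition, there is a set $A_n$ on which $P_{\tilde X^n}\le nq_0^n$ and for which $q_0^n(A_n)\ge1-1/n$.

**Lemma 2 (Unavoidable Regret).** *For $0<b<b^*$, we have $\mathsf P[\tilde X^n\in A_n,\ B_n\le b]\to0$.*

*Proof.* Suppose otherwise. Intersect this event with the event that the average distortion is at most $D$. Along a subsequence, the intersection has probability at least some $\delta>0$. Let $P'$ be the law conditioned on it, and put $F=(M,K)$.

*Step 1: Single-letterization.* Relative to $q_0^n$ times the uniform law of $F$, the density of $P'_{X^nF}$ is at most $e^{nR_n}/\delta$. That of $P'_{\tilde X^nF}$ is at most $ne^{n(R_n+R_c)}/\delta$. Therefore
$$\begin{aligned}
\mathsf E'\mathsf D(P'_{X^n|F}\|q_0^n)&\le nR_n+\log(1/\delta),\\
\mathsf E'\mathsf D(P'_{\tilde X^n|F}\|q_0^n)&\le n(R_n+R_c)+\log(n/\delta).
\end{aligned}$$
Since $X^n-F-\tilde X^n$ holds before conditioning, we also have
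$$I'(X^n;\tilde X^n|F)\le\mathsf D(P'\|P)\le\log(1/\delta).$$

Let $Q$ be an independent uniform index, and set
$$V=(F,Q,X^{Q-1},\tilde X^{Q-1}),\qquad X=X_Q,\qquad Y=\tilde X_Q .$$
Let $\alpha_n=P'_{X|V}$ and $\beta_n=P'_{Y|V}$. In the chain rule for either block divergence, additional conditioning on the past of the other sequence costs at most $I'(X^n;\tilde X^n|F)$ in total. The same quantity bounds $nI'(X;Y|V)$. Hence
$$\mathsf E\mathsf D(\alpha_n\|q_0)\le R_n+o(1),\qquad\mathsf E\mathsf D(\beta_n\|q_0)\le R_n+R_c+o(1),\qquad I'(X;Y|V)=O(1/n). \tag{11}$$
Both block marginals have divergence at most $\log(n/\delta)$ from $q_0^n$. So the laws of $X$ and $Y$ tend to $q_0$ in total variation.

*Step 2: Restoring independence.* Let $\bar P$ keep the law of $V$ and draw $(X,Y)$ from $\alpha_n\otimes\beta_n$. Squared Hellinger distance is at most relative entropy, so by (11) the Hellinger distance between $P'_{VXY}$ and $\bar P$ is $O(n^{-1/2})$. The triangle inequality in $L^2$ gives, for every fixed bounded $\chi\ge0$,
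$$\sqrt{\bar{\mathsf E}\chi}\le\sqrt{\mathsf E'\chi}+O(n^{-1/2}).$$
We work under $\bar P$ from now on, with $\Theta=\vartheta(X)$ and $\Xi=\vartheta(Y)$. Then
$$\mathsf E[\Delta(\Theta,\Xi)\wedge1]\le\frac{b+o(1)}{\sqrt n},\qquad\mathsf Ed(X,Y)\le D+o(1). \tag{12}$$

Define $J(\alpha)=\mathsf D\big(\alpha\,\|\int\pi_{\vartheta(x)}\alpha(dx)\big)$. The chain rule splits the divergence as
$$\mathsf D(\alpha\|q_0)=\mathsf D(\alpha\circ\vartheta^{-1}\|p)+J(\alpha). \tag{13}$$
Put $r_{1,n}=\mathsf EJ(\alpha_n)$ and $r_{2,n}=\mathsf EJ(\beta_n)$.

*Step 3: The rate spent on the feature.* Let $\Theta^*$ be another conditionally independent copy of $\Theta$ given $V$, and put $V'=(V,\Theta^*)$. For small $\eta>0$, let
$$\mathcal G=\{|\Theta-\Theta^*|\le\eta,\ |\Xi-\Theta^*|\le\eta\}.$$
The pairs $(\Theta,\Xi)$ and $(\Theta^*,\Xi)$ have the same law. Thus (4) and (12) give $\mathsf P(\mathcal G^c)=O(n^{-1/2})$. Given $V'$ and $\mathcal G$, the variables $\Theta$ and $\Xi$ are still independent.

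Revealing $\mathbf 1_{\mathcal G}$ raises an average divergence by at most $H(\mathbf 1_{\mathcal G})=o(1)$. Restricting to $\mathcal G$ multiplies it by at most $1+O(n^{-1/2})$, which is negligible because $R_n=O(\log n)$.

Moreover, the laws of $\Theta$, $\Xi$, and $\Theta^*$ given $\mathcal G$ tend to $p$ in total variation. Since $-\log p$ is bounded below, its mean under each of these laws is at least $h(p)-o(1)$. Equations (11) and (13) now yield
$$\begin{aligned}
h(\Theta|V',\mathcal G)&\ge h(p)-R_n+r_{1,n}-o(1),\\
h(\Xi|V',\mathcal G)&\ge h(p)-R_n-R_c+r_{2,n}-o(1).
\end{aligned}\tag{14}$$

On $\mathcal G$, Taylor's theorem gives
$$\Delta(\Theta,\Xi)\wedge1\ge\tfrac{1-C\eta}2(\Theta-\Xi)^{\mathsf T}H(\Theta^*)(\Theta-\Xi).$$
The covariances of independent vectors add. Also, any vector $Z$ and fixed matrix $A\succ0$ satisfy
$$\operatorname{tr}(A\operatorname{Cov}Z)\ge k(\det A)^{1/k}\,\frac{e^{2h(Z)/k}}{2\pi e}.$$
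Apply these facts given $V'$ and $\mathcal G$, and then use Jensen's inequality. With (12) and (14), this gives
$$b+o(1)\ge(1-C\eta-o(1))\,\tfrac k2\,\mathsf G(H)\,\mathsf N\,e^{-2L/k}\big(e^{2r_{1,n}/k}+e^{2(r_{2,n}-R_c)/k}\big). \tag{15}$$

*Step 4: The remaining rate.* The probability measures on $\mathcal X$ form a compact space. Pass to a subsequence along which $(\alpha_n,\beta_n)$ converges in law to some $W=(\alpha,\beta)$. Given $W$, draw $(X,Y)\sim\alpha\otimes\beta$.

Both marginals are $q_0$. By (12), $\mathsf Ed(X,Y)\le D$ and $\vartheta(X)=\vartheta(Y)$ almost surely. These two features are equal and conditionally independent, so their common value $\Theta$ is a function of $W$. Thus $(X,W,Y)$ is a conditional factorization, with
$$I(X;W|\Theta)=\mathsf EJ(\alpha),\qquad I(Y;W|\Theta)=\mathsf EJ(\beta).$$

Relative entropy is jointly weakly lower semicontinuous [19, Thm. 19]. By (A2), $J$ is therefore lower semicontinuous. The last factor in (15) consequently has lower limit at least $\Lambda(D,R_c)$. Letting $\eta\downarrow0$ gives $b\ge b^*$, a contradiction. ∎

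We now turn regret into a test. Put
$$T=n^{-1/2}\sum_i\psi_{\Theta_i}(S_i),\qquad\tilde T=n^{-1/2}\sum_i\psi_{\tilde\Theta_i}(S_i).$$
Given $(X^n,\tilde X^n)$, the $S_i$ are independent with densities $f_{\Theta_i}$. So $T-\tilde T$ has conditional mean $B_n$, and its conditional variance is at most
$$\frac Cn\sum_i|\Theta_i-\tilde\Theta_i|^2\le\frac{CB_n}{\sqrt n}. \tag{16}$$

Fix $0<b'<b<b^*$. On $\{B_n>b\}$, Chebyshev's inequality bounds the conditional probability of $T-\tilde T\le b'$ by $CB_n/(\sqrt n(B_n-b')^2)$. This tends to zero uniformly. By Lemma 2 and the central limit theorem for $T$,
$$\mathsf P[\tilde X^n\in A_n,\ \tilde T>-b'/2]\le\mathsf P[T>b'/2]+o(1)\to1-\Phi\big(b'/(2\sigma)\big).$$
Under $q^n$, the same set of pairs $(s^n,\tilde x^n)$ has probability tending to $\Phi(b'/(2\sigma))$. Letting $b'\uparrow b^*$ gives
$$\liminf\epsilon_n\ge2\Phi\big(b^*/(2\sigma)\big)-1 .$$
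The supremum over scores is the lower bound in (6) with $\kappa^-$.

For an unrestricted seed and no distortion constraint, omit the distortion event, the bounds involving $R_c$, and Step 4. In Step 3, use only $\operatorname{Cov}\Xi\succeq0$ and $r_{1,n}\ge0$. The last factor in (15) is then replaced by $1$. ∎

## Appendix B. Proof of Theorem 1

The Brier score gives $\kappa^->0$, and the generator $(w^2I,0)$ gives $\kappa^+<\infty$. The two bounds in Appendix A imply $\kappa^-\le\kappa^+$. We prove the reverse inequality by finding an extremal test in $L^2$ and approximating it by scores.

*Step 1: Separation.* The set $\{v_{a,j}:\mathsf G(a)\ge1\}$ is convex, since (3) is linear and $\log\det$ is concave. Its closure in $L^2(q)$ has an element $v^*$ of least norm $\kappa^+$. Put $\psi=-v^*/\kappa^+$. Then $\|\psi\|_q=1$, and the projection inequality and homogeneity give
$$-\mathsf E[\psi\,v_{a,j}]\ge\kappa^+\mathsf G(a)\qquad\text{for every generator}. \tag{17}$$

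Since $f\ge c$, the map $\theta\mapsto\psi_\theta\in L^2(\nu)$ is locally square integrable on $\Omega$. Define $\Delta_\psi$ by the formula in (4). The jump part of the left side of (17) is
$$\iint j(\theta,\xi)\Delta_\psi(\theta,\xi)p(\theta)p(\xi)\,d\theta\,d\xi .$$
As $j\ge0$ is arbitrary, $\Delta_\psi\ge0$ almost everywhere. Averaging over small balls extends this to every pair of points in the full-measure set $\Omega_0$ of Lebesgue points of $\psi$.

*Step 2: The Hessian is a measure.* Put $\phi(\theta)=\langle f_\theta,\psi_\theta\rangle$. For $0\le\chi\in C_c^\infty(\Omega)$, $z\in\mathbb R^k$, and small $|\tau|$,
$$0\le\int\chi(\xi)\Delta_\psi(\xi+\tau z,\xi)\,d\xi=\int\big[\chi(\xi-\tau z)\phi(\xi)-\chi(\xi)\langle f_{\xi+\tau z},\psi_\xi\rangle\big]d\xi .$$
The right side is smooth in $\tau$ and vanishes at zero. Its first derivative there is therefore zero, and its second is nonnegative. In the sense of distributions,
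$$\nabla\phi=\langle\nabla f,\psi\rangle,\qquad\mathbf H:=\nabla^2\phi-\langle\nabla^2f,\psi\rangle\succeq0. \tag{18}$$
Thus $\mathbf H$ is a positive semidefinite matrix of Radon measures, and $\nabla\phi$ has locally bounded variation. Let $H$ be the density of the absolutely continuous part of $\mathbf H$.

*Step 3: The determinant bound.* Let $a_0\in C_c^\infty(\Omega)$ be positive semidefinite, and let $\delta>0$. Apply (17) with $a=a_0+\delta w^2I$ and $j=0$. Expanding (3) and integrating by parts with (18) gives
$$\tfrac12\int p\operatorname{tr}(a_0\,d\mathbf H)+\delta\|v_{w^2I,0}\|_q\ge\kappa^+\mathsf G(a_0+\delta w^2I). \tag{19}$$

This extends to bounded Borel fields $a_0\succeq0$ of compact support. To see this, approximate $a_0^{1/2}$ by uniformly bounded smooth symmetric fields with a common compact support, converging almost everywhere for Lebesgue measure and for $\operatorname{tr}\mathbf H$. Dominated convergence applies on the right because $\log w(\Theta)$ is integrable. Exhausting $\Omega$ then removes the support restriction.

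For $\eta>0$, take $a_0=(H+\eta I)^{-1}$, set to zero on a Lebesgue-null set carrying the singular part of $\mathbf H$. The first term in (19) is at most $k/2$. Letting $\delta\downarrow0$ yields
$$\tfrac k2\,\mathsf G(H+\eta I)\ge\kappa^+\qquad\text{for every }\eta>0, \tag{20}$$
where an infinite left side is allowed.

*Step 4: Truncation.* For large $m$, let $E_m=\{\theta\in\Omega_0:\|\psi_\theta\|\le m\}$. The weak closure of $\{\psi_\theta:\theta\in E_m\}$ is weakly compact and metrizable. For each $\theta\in O$, let $\psi^m_\theta$ maximize $\langle f_\theta,\cdot\rangle$ over this set. The choice can be made measurably [20, Thm. 18.19]. By Step 1, we may take $\psi^m=\psi$ on $E_m$.

The map $\psi^m$ is bounded and has nonnegative regret on all of $O\times O$. Step 2 applies to it on $O$ and defines $\phi^m$, $\mathbf H^m$, and $H^m$. Since $\|\psi^m_\theta\|\le\|\psi_\theta\|$ on $\Omega_0$, dominated convergence gives $\psi^m\to\psi$ in $L^2(q)$.

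By (18), $\nabla\phi^m=\nabla\phi$ almost everywhere on $E_m$. If two functions of bounded variation agree on a set, the absolutely continuous parts of their derivatives agree almost everywhere on it [21, Prop. 3.73 and Thm. 3.83]. Hence $H^m=H$ almost everywhere on $E_m$. Since $H^m\succeq0$ elsewhere, monotone convergence gives
$$\liminf_m\mathsf G(H^m+\eta I)\ge\mathsf G(H+\eta I). \tag{21}$$

*Step 5: Smoothing.* Fix $m$, and let $\omega_r$ be a standard mollifier of radius $r$. Near $\bar\Omega$, the vectors $f_\theta,\partial_1f_\theta,\dots,\partial_kf_\theta$ are linearly independent. Add to $\psi^m*\omega_r$ the unique element of their span for which the result $\hat\psi$ satisfies
$$\langle f,\hat\psi\rangle=\langle f,\psi^m\rangle*\omega_r,\qquad\langle\nabla f,\hat\psi\rangle=\langle\nabla f,\psi^m\rangle*\omega_r. \tag{22}$$
The correction is smooth. It is uniformly $O(r)$ because $\psi^m$ is bounded and $f$ is smooth. In particular, $\hat\psi\to\psi^m$ in $L^2(q)$ as $r\downarrow0$.

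By the first identity in (22),
$$\Delta_{\hat\psi}(\theta,\xi)=\int\omega_r(z)\Delta_{\psi^m}(\theta-z,\xi-z)\,dz+e(\theta,\xi),$$
where
$$e(\theta,\xi)=\int\omega_r(z)\langle f_{\theta-z},\psi^m_{\xi-z}\rangle\,dz-\langle f_\theta,\hat\psi_\xi\rangle .$$
The function $e$ and its first two $\theta$-derivatives are uniformly $O(r)$. By (22), $e$ and $\nabla_\theta e$ vanish at $\theta=\xi$. Using Taylor's theorem for nearby points and the size bound for distant ones, we obtain on $\bar\Omega$
$$\Delta_{\hat\psi}(\theta,\xi)\ge-Cr|\theta-\xi|^2,\qquad H_{\hat\psi}=\mathbf H^m*\omega_r+O(r).$$

Fix $\lambda>0$. For small $r$, the map $\hat\psi+\lambda\psi^0$ is therefore a score. Its Hessian is at least $H^m*\omega_r+c\lambda I$, where $c$ depends only on the task. Since $H^m*\omega_r\to H^m$ almost everywhere, Fatou's lemma gives
$$\kappa^-\ge\frac k2\cdot\frac{\mathsf G(H^m+c\lambda I)}{\|\psi^m\|_q+\lambda\|\psi^0\|_q}.$$
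Let $m\to\infty$, using (20) and (21), and then let $\lambda\downarrow0$. This gives $\kappa^-\ge\kappa^+$. ∎

## Appendix C. Proof of Theorem 3

For (i), use the construction of Appendix A with $a=w^2I$, $j=0$, and
$$t_1=t_2=t/2,\qquad t=n^{-1/2}e^{-L_n/k}.$$
Take any conditional factorization with $\mathsf Ed<D$ and finite $r_1,r_2$. Nothing in this choice depends on a task.

We apply Lemma 1 with constant $S$ and $B=(\Theta,\tilde X)$. The information density is
$$\imath(B;V)=\imath(\Theta;U)+\imath(\Theta';U|\Theta)+\imath(B;W|U).$$
The last term is dominated by $\imath(Y^\circ;W|U)$.

For the middle term, note that $w(U)=w(\Theta)(1+O(\sqrt t))$. Given $\Theta=\theta$, the point $\Theta'$ lies in a ball of radius $C\sqrt t\,w(\theta)$. Its density given also $U$ is at most $C(\sqrt t\,w(\theta))^{-k}$. Hence $\mathsf E\exp\imath(\Theta';U|\Theta)\le C$, so this term is dominated by a constant.

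With probability tending to one, both averages in Lemma 1 are therefore at most
$$-\tfrac k2\log t+O(1)=R_n-L_n/2+O(1).$$
Lemma 1 gives codes with $R_c=0$ that meet distortion $D$ and synthesize $(\Theta^n,\tilde X^n)$.

For any smooth task, $S^n$ is generated from $\Theta^n$ by a channel, which cannot increase total variation. The proof of (9) used neither injectivity nor nonsingular Fisher information. By (9) and the tensorization of Hellinger distance,
$$\epsilon_n\le o(1)+O(t\sqrt n)\to0 .$$
The constant task gives strong perception.

For (ii), suppose that $L_n\le L$ along a subsequence. The last assertion of Theorem 2 bounds the lower limit of the error there by $2\Phi(\frac12\kappa\mathsf Ne^{-2L/k})-1$. This is positive, and it tends to one as $L\to-\infty$. ∎

## Appendix D. Proof of Proposition 1

Assume $\rho>0$ by symmetry. Take $\Theta=X$, so that $k=1$ and $\mathsf N=1$.

For the converse, use
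$$\psi_\theta(s)=(1-\rho^2)s(\theta-\rho s)-\tfrac\rho2(\theta-\rho s)^2 .$$
Direct calculation gives
$$\Delta_\psi(\theta,\xi)=\tfrac\rho2(\theta-\xi)^2,\qquad H_\psi=\rho,\qquad\operatorname{Var}\psi=(1-\rho^2)^2(1-\rho^2/2).$$
The conditional variance of $\psi_\theta(S)-\psi_\xi(S)$ given $X=\theta$ is $(1-\rho^2)(\theta-\xi)^2$, so (16) holds.

Now run the converse of Appendix A without the distortion constraint. Here $J=0$, so Step 4 is unnecessary. Steps 1–3 use only a bounded density of finite entropy and the quadratic form of the regret. They give (6) as a lower bound, with $\Lambda=1+e^{-2R_c}$ and with $\kappa$ replaced by
$$\kappa_\rho=\frac{\rho}{(1-\rho^2)\sqrt{4-2\rho^2}} .$$

For achievability, take independent standard normal $Z_1,Z_2$. With $t_i=\gamma_i/\sqrt n$ and $t=t_1+t_2$, set
$$V=X+\sqrt{t_1}Z_1,\qquad\tilde X=(1-\beta t)V+\sqrt{t_2}Z_2 .$$
The densities $\imath(X;V)$ and $\imath(S,\tilde X;V)$ have bounded variances. Their means are $-\frac12\log t_1+o(1)$ and $-\frac12\log t_2+o(1)$. The mean distortion tends to zero. Lemma 1 therefore applies when $\gamma_1>e^{-2L}$ and $\gamma_2>e^{-2(L+R_c)}$.

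Given $S$, the output is normal with mean $(1-\beta t)\rho S$ and variance $(1-\rho^2)(1-2\beta t)+t+O(t^2)$. The Fisher information of this family at $t=0$ is
$$\mathcal F(\beta)=\frac{\rho^2\beta^2}{1-\rho^2}+\frac12\Big(\frac1{1-\rho^2}-2\beta\Big)^2 .$$
Expanding the Gaussian log-likelihood, as for (10), gives the limiting error $2\Phi\big(\frac12(\gamma_1+\gamma_2)\sqrt{\mathcal F(\beta)}\big)-1$. At $\beta=1/(2-\rho^2)$ we have $\mathcal F(\beta)=\kappa_\rho^2$, which proves (7).

Finally, replace $1-\beta t$ by $\sqrt{(1-t_2)/(1+t_1)}=1-t/2+O(t^2)$. Then $\tilde X$ is exactly standard normal, so the codes have strong perception. After rescaling $V$, this is the Gaussian factorization of [1]. Since $\mathcal F(\frac12)/\kappa_\rho^2=(1+\rho^2)(2-\rho^2)/2$, the required increase in $L$ is (8). ∎
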